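\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\title{Learning Fixed-Window Output Predictors from Noisy Data:\\
a Doubly Exponential Minimax Cost for Lorenz-Type Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\mO}{\mathcal{O}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\Var}{\operatorname{Var}}
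\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}

\maketitle

\begin{abstract}
We study how much noisy data is needed to learn an output predictor for a chaotic continuous-time system. We consider exponentially mixing analytic flows with a non-integrable hyperbolic coding, a class which contains the classical Lorenz attractor. The flow is sampled in steady state at a fixed period, through a sensor known up to a small $C^r$ perturbation. The training outputs carry Gaussian noise of any fixed level, and the forecast starts from $\ell$ exact outputs. We prove that, with $N$ trajectories of $N$ samples, the minimax one-step error is at least a power of $1/(\ell\log N)$. For fixed $\ell$, no method can guarantee a substantial gain over a constant forecast beyond a horizon of order $\log\log N$. Under a Lipschitz observability assumption, a Kazantzis-Kravaris/Luenberger (KKL) predictor reaches a horizon of this order. The sample complexity is then doubly exponential in the horizon, whereas it is at most exponential without noise.
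\end{abstract}

\section{Introduction}

\subsection{Context}
\noindent An output predictor reads a piece of the output of a dynamical system and continues it. Janny, Andrieu, Nadri and Wolf \cite{janny} build one from the contracting filter of a KKL observer \cite{ap} and a readout learned from sample trajectories. They bound the forecast error in terms of the error of this readout, and observe in simulation that training tolerates Gaussian noise. They leave open how much data is needed to make the error small. Later work has extended KKL theory to non-linear filters and recurrent networks \cite{pachy,abbpw,bcm}, and has described the growth of forecast errors through Lyapunov exponents \cite{berry,glo}.

For exact data, the expected answer goes back to Farmer and Sidorowich \cite{fs} (see also \cite{zg}). The error decays like a power of the sample size, so each additional step of horizon multiplies the required data by a constant. For noisy data, two intuitions conflict. The noise enters the argument of the readout, and such regression problems have logarithmic rates. Yet a long trajectory of a deterministic system measures the same initial condition many times, and one may hope to average the noise away.

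In this paper, we settle this question in the minimax sense, over $C^r$ sensors, for a class of flows which includes the Lorenz attractor. Long trajectories do not restore a polynomial rate, however small the fixed noise level is. When the forecast starts from a window of fixed length, each additional step of horizon multiplies, on average, the \emph{logarithm} of the required data by a constant. The lower bound applies to every learning method, even one which is given the vector field. It comes from the neutral direction that every flow has: a noisy record does not locate the state precisely \emph{along} its orbit.

The closest earlier results, and the ideas that we take from them, are the following:
\begin{itemize}
\item Logarithmic rates for regression with errors in the variables are proved in \cite{ft}. There, the hidden variable is drawn afresh for each measurement. Here, one hidden state determines a whole record of $N$ measurements.
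\item Lalley and Nobel \cite{lalley,ln} use pairs of orbits which differ over a short time to show that Gaussian noise cannot be removed from a hyperbolic orbit. This does not prevent learning the system, for which consistency theorems exist \cite{sa,mmnp}. We combine many such pairs to bound the rate of learning.
\item In multi-reference alignment, the phase of a high harmonic relative to the low ones is hard to estimate \cite{bnr}. That model gives each sample an independent random shift. We show that deterministic chaos supplies such shifts by itself.
\item Cancellation between orbits with different travel times is Dolgopyat's mechanism for exponential mixing \cite{dolgopyat}. We need it to survive conditioning on a long noisy record, both past and future.
\end{itemize}

\subsection{The output prediction problem with noisy training data}
\noindent Consider the system
\begin{equation}\label{eq:sys}
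\dot x=f(x)\ ,\quad y=\tilde h(x)\ ,\quad x\in\RR^n,\ y\in\RR\ ,
\end{equation}
with flow $X(x,t)$ and an invariant probability measure $\mu$ with compact support $\mO$. The sampling period is arbitrary but fixed. We take it as the unit of time and write $x_j=X(x,j)$ and $y_j=\tilde h(x_j)$. The sensor $\tilde h$ is an unknown element of a set $\mU$ of $C^r$ functions on a closed ball containing $\mO$ in its interior.

The \textbf{training set} consists of $N$ independent records
\begin{equation}\label{eq:record}
Y_j=\tilde h(x_j)+\sigma e_j\ ,\quad j=1,\dots,N\ ,
\end{equation}
where $x$ has law $\mu$ and the $e_j$ are independent standard Gaussian variables. A new state is then drawn from $\mu$, and its exact \textbf{window} $(y_{-\ell},\dots,y_{-1})$ is revealed. A \textbf{forecaster} is any measurable function $\hat y_p$ of the training set and of this window. We study the minimax risk at horizon $p\ge0$,
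\begin{equation}\label{eq:risk}
\mR_{N,\ell}(p)=\inf_{\hat y_p}\ \sup_{\tilde h\in\mU}\ \EE\,|\hat y_p-y_p|^2\ .
\end{equation}
The infimum covers KKL predictors, recurrent networks and every way of training them. The forecaster may depend on $f$, $\mu$, $\sigma$ and $\mU$. A lower bound on \eqref{eq:risk} also holds for fewer or shorter records, and for a noisy window.

We first bound \eqref{eq:risk} from below. In a second step, we show that a KKL predictor attains the resulting order of horizon.

\section{Limits of prediction via hidden phases}

\subsection{Lorenz-type flows}
\noindent We describe an orbit as a sequence of loops, following \cite{agy,am}. Let $I=[0,1]$. For each letter $\alpha$ of a countable alphabet, let $v_\alpha$ be a $C^1$ diffeomorphism of $I$ onto a subinterval, these subintervals forming a partition of $I$ up to a null set. Let $R_\alpha:I\to[R_{\min},\infty)$ be a $C^1$ function, the duration of the loop, with $R_{\min}>0$, and let $\bar R(\alpha)=\max R_\alpha$. For words, we set
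\begin{equation}\label{eq:words}
v_{ww'}=v_w\circ v_{w'}\ ,\quad R_{ww'}=R_w\circ v_{w'}+R_{w'}\ .
\end{equation}
For a two-sided sequence $a=(a_k)$, with left shift $S$, let
$$
u(a)=\lim_{k\to\infty} v_{a_0\cdots a_k}(0)\ ,\quad R(a)=R_{a_0}(u(Sa))\ .
$$
Under (H1) below, the expanding map with inverse branches $v_\alpha$ has a H\"older invariant density $\rho$, bounded away from zero. We denote by $\nu$ the stationary law of $a$ for which $u(a)$ has density $\rho$.

\vspace{1mm}
\begin{definition}\label{def:flow}
The pair $(f,\mu)$ is of \textbf{Lorenz type} if $f$ is real analytic near $\mO$ and there are such data, and constants $C,c,D>0$ and $\varrho<1$, with the following properties.
\begin{itemize}
\item[(H1)] We have $|v_w'|\le C\varrho^{k}$ for words of length $k$, the functions $\log|v_\alpha'|$ are uniformly H\"older, $|R_\alpha'|\le C$, and $\sum_\alpha e^{c\bar R(\alpha)}\max|v_\alpha'|<\infty$.
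\item[(H2)] There are arbitrarily long words $w,w'$ of equal length with $\min_I|R_w'-R_{w'}'|\ge D$.
\item[(H3)] There is a map $\pi$ into $\mO$, defined $\nu$-almost everywhere, with $X(\pi(a),R(a))=\pi(Sa)$. The measure $\mu$ is the image under $(a,t)\mapsto X(\pi(a),t)$ of the normalized measure $d\nu\,dt$ on $\{0\le t<R(a)\}$. If $a_k=a_k'$ for $|k|\le d$, then $|\pi(a)-\pi(a')|\le C\varrho^d$. If $a_k=a'_k$ for all $k\ge0$, then $|X(\pi(a),t)-X(\pi(a'),t)|\le Ce^{-ct}$ for $t\ge0$.
\item[(H4)] The measure $\mu$ has positive entropy and, for $\frac12$-H\"older functions $F_1,F_2$ and $t\ge0$,
$$
|\Cov_\mu(F_1,F_2(X(\cdot,t)))|\le Ce^{-ct}\|F_1\|_{C^{1/2}}\|F_2\|_{C^{1/2}} .
$$
\end{itemize}
\end{definition}
\vspace{1mm}

\begin{remark}\label{rem:lorenz}
This is the standard model of an exponentially mixing attractor, and (H2) is known as uniform non-integrability. The Lorenz equations with parameters $(10,28,8/3)$, with their physical measure, satisfy Definition \ref{def:flow}. We quote this from Ara\'ujo and Melbourne \cite{am}, who build on \cite{tucker,av,amv}. For the form of (H2), see also \cite[Section 7]{agy}. In this construction, $\pi$ takes its values in a cross-section made of strong stable leaves. The two estimates in (H3) express the contraction of these leaves and the invariance of the unstable cones.
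\end{remark}

\subsection{A lower bound for every forecaster}
\noindent The best constant forecast has mean squared error $\Var_\mu(\tilde h)$. Our main result compares the risk with this value.

\vspace{1mm}
\begin{theorem}\label{th:lower}
Let $(f,\mu)$ be of Lorenz type, let $\sigma>0$, and let $r\ge1$ be an integer. Let $\mU$ be any $C^r$ neighborhood of a sensor $h$ which is real analytic near $\mO$.
\begin{enumerate}
\item There is $C_1$, depending only on $(f,\mu)$ and $r$, such that for all large $N$ and every $\ell\ge1$,
\begin{equation}\label{eq:lowa}
\mR_{N,\ell}(0)\ge(\ell\log N)^{-C_1}\ .
\end{equation}
\item For each $\ell\ge1$ and $\eta>0$, there is $C_2$ such that for all large $N$ and every $p\ge C_2\log\log N$,
\begin{equation}\label{eq:lowb}
\mR_{N,\ell}(p)\ge\Var_\mu(h)-\eta\ .
\end{equation}
\end{enumerate}
\end{theorem}
\vspace{1mm}
\noindent Appendix \ref{ap:lower} contains the proof.

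\vspace{1mm}
\begin{remark}
Three consequences are worth noting:
\begin{itemize}
\item Polynomials are dense in $C^r$, so the theorem applies to every non-empty open set of sensors.
\item By \eqref{eq:lowa}, no predictor whose warm-up lasts $N^{o(1)}$ steps is learned at a polynomial rate, uniformly on $\mU$.
\item Let $h$ be the first coordinate. Replacing this coordinate by $\tilde h$ is a change of variables close to the identity. Hence the bounds also hold for a known sensor and a vector field known up to a small $C^{r-1}$ perturbation.
\end{itemize}
\end{remark}

\subsection{Phases that the training set does not reveal}
\noindent Theorem \ref{th:lower} rests on the following fact. If small ripples which oscillate quickly along the flow are added to the sensor, the training set says almost nothing about their phases.

\vspace{1mm}
\begin{proposition}\label{prop:hidden}
Fix $(f,\mu)$, $h$ and $\sigma$ as in Theorem \ref{th:lower}, and an integer $M$. Let $L$ be an integer, and let
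$$
N\le e^{\sqrt L}\ ,\quad 0<\delta\le L^{-20}\ ,\quad \omega_k=L^{15k}\ .
$$
Let $g_1,\dots,g_M:\mO\to\CC$ have Lipschitz constants at most $e^{\sqrt L}$, and satisfy $\sum_k|g_k|\le1$ and, for all $x\in\mO$ and $q\ge1$,
\begin{equation}\label{eq:gevrey}
\Big|\frac{d^q}{dt^q}\Big(e^{-\ii\omega_kt}g_k(X(x,t))\Big)\Big|\le(Lq^2)^q\ .
\end{equation}
For $\varphi\in(\RR/2\pi\ZZ)^M$, set
\begin{equation}\label{eq:sensors}
h_\varphi=h+\delta g^\varphi\ ,\quad g^\varphi=\operatorname{Re}\sum_{k=1}^Me^{\ii\varphi_k}g_k\ .
\end{equation}
Then the total variation distance between the laws of the training set under $h_\varphi$ and under $h_{\varphi'}$ tends to zero as $L\to\infty$, uniformly in $\varphi$, $\varphi'$, $N$, $\delta$ and the $g_k$.
\end{proposition}
\vspace{1mm}

The proof occupies Appendices \ref{ap:prelim} to \ref{ap:hidden}. Its idea is that two loops can be travelled in either order. On a fraction of about $\eps$ of the occasions, both orders take the same time up to $\eps$. The noise leaves the order in doubt. The resulting delay would need about $\eps^{-2}$ samples to be detected, but the next such occasion comes after about $\eps^{-1}$ samples. Undetected delays therefore accumulate and erase the phase of a fast ripple.

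\section{A matching horizon via KKL}

\subsection{A KKL predictor learned from noisy moments}
\noindent We use the sampled form of the predictor of \cite{janny}:
\begin{equation}\label{eq:kkl}
z_{j+1}=\begin{cases}Az_j+by_j\ ,& j<0\ ,\\ Az_j+b\hat\psi(z_j)\ ,& j\ge0\ ,\end{cases}
\qquad \hat y_j=\hat\psi(z_j)\ .
\end{equation}
We take for $(A,b)$ the delay line of length $m$. It is a controllable pair with $A$ nilpotent, and $z_0=(y_{-m},\dots,y_{-1})$ as soon as $\ell\ge m$.

\vspace{1mm}
\begin{assumption}\label{as:obs}
There are $m\ge1$ and $\Lambda>1$ such that each $\tilde h\in\mU$ is bounded by $1$ on $\mO$ and satisfies $y_0=\psi(y_{-m},\dots,y_{-1})$ on $\mO$, for some $\psi:[-1,1]^m\to[-1,1]$ which is $\Lambda$-Lipschitz for the maximum norm.
\end{assumption}
\vspace{1mm}

Up to a rescaling of the output, this holds in a $C^1$ neighborhood of any sensor whose delay map is an embedding near $\mO$. For the Lorenz equations with a short enough sampling period, a generic sensor has this property with $m=7$ \cite{takens,syc}.

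\vspace{1mm}
\begin{theorem}\label{th:upper}
Let Assumption \ref{as:obs} hold, let $\ell\ge m$, and let $\sigma$ be known. There is a $\Lambda$-Lipschitz readout $\hat\psi$, built from the first $m+1$ samples of each record, such that \eqref{eq:kkl} satisfies, for all large $N$, all $p\ge0$ and all $\tilde h\in\mU$,
\begin{equation}\label{eq:upper}
\EE\,|\hat y_p-y_p|^2\le C(p+1)\Lambda^p\,\frac{\log\log N}{\log N}\ .
\end{equation}
If $\sigma=0$, the last factor can be replaced by $N^{-1/(m+1)}$.
\end{theorem}
\vspace{1mm}
\noindent The proof, in Appendix \ref{ap:upper}, is an application of the denoised method of moments \cite{wy}.

\subsection{Sample complexity of a given horizon}
\noindent The two theorems together determine the order of growth of the sample complexity.

\vspace{1mm}
\begin{corollary}\label{cor:sample}
Under the hypotheses of Theorem \ref{th:lower} and Assumption \ref{as:obs}, fix $\ell\ge m$ and suppose that $\Var_\mu(h)>0$. Let $N(p)$ be the least $N$ with $\mR_{N,\ell}(p)\le\frac12\Var_\mu(h)$. There are $c,C>0$ such that, for large $p$,
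\begin{equation}
\exp(e^{cp})\le N(p)\le\exp(e^{Cp})\ .
\end{equation}
If instead $\sigma=0$, then $N(p)\le e^{Cp}$.
\end{corollary}
\vspace{1mm}

The worst sensor in \eqref{eq:risk} may depend on $N$. The next result shows that a typical fixed sensor is also difficult.

\vspace{1mm}
\begin{corollary}\label{cor:generic}
Let $(f,\mu)$ be of Lorenz type, and fix $\sigma>0$, $r$ and $\ell$. Let $p_N/\log\log N\to\infty$, and consider any sequence of forecasters which are continuous functions of the window. For every $\tilde h$ in a residual subset of $C^r$,
$$
\limsup_{N\to\infty}\ \EE\,|\hat y_{p_N}-y_{p_N}|^2\ge\Var_\mu(\tilde h)\ .
$$
\end{corollary}
\vspace{1mm}
\noindent Both corollaries are proved in Appendix \ref{ap:cor}.

\subsection{Limitations}
\noindent The powers of $\log N$ in \eqref{eq:lowa} and \eqref{eq:upper} do not match, and neither do the constants in Corollary \ref{cor:sample}. The results are asymptotic, and for small $\sigma$ our proof needs very large $N$. They are thus compatible with the good behavior at moderate accuracy reported in \cite{janny}.

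The bound \eqref{eq:lowb} concerns a window of fixed length, since a long exact window could itself be used to find the hidden phases. We also make no claim for a parametric or uniformly analytic class of sensors, for a sampling period tending to zero, or for maps without a neutral direction.

\section{Conclusion}
\noindent For Lorenz-type flows seen through an unknown $C^r$ sensor, Gaussian noise of any fixed level in the training set changes the order of the learning problem. With a fixed window and under Assumption \ref{as:obs}, the minimax horizon falls from at least a multiple of $\log N$ to the order $\log\log N$, which a KKL predictor attains. No change of architecture or of loss avoids this.

Two questions remain open: the exact power of $\log N$ in the one-step risk, and the dependence of the horizon on $\ell$.

\section{APPENDIX}
\noindent The constants $c,C>0$ may change from line to line and never depend on $L$ or $N$. We increase $\varrho<1$ when needed. The symbol $\|\cdot\|$ denotes the $L^1$ norm of a complex density, which is multiplicative under tensor products.

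\subsection{Preliminary estimates}\label{ap:prelim}

\subsubsection{Gaussian densities}
Let $\sigma_1=\sigma/\sqrt2$, and let $\gamma_y$ be the Gaussian density with mean $y\in\RR^d$ and covariance $\sigma_1^2\,\mathrm{Id}$. It extends to an entire function of $y$ with values in $L^1$. For $\zeta\in\CC^d$ with $|\zeta|\le1$, the Cauchy-Schwarz inequality gives
\begin{equation}\label{eq:gauss}
\|\gamma_{y+\zeta}-\gamma_y\|\le\big(e^{|\zeta|^2/\sigma_1^2}-1\big)^{1/2}\le C|\zeta|\ ,
\end{equation}
where $C$ does not depend on $d$.

\subsubsection{Conditional laws}
Under $\nu$, a finite word $w$ followed by a sequence of coordinate $u$ has joint density
\begin{equation}\label{eq:weight}
\rho(v_w(u))\,|v_w'(u)|\ .
\end{equation}
By (H1), the oscillation in $u$ of its logarithm is bounded uniformly in $w$. Letting $w$ grow to the left, we see that given $(a_k)_{k<0}$, the variable $u(a)$ has a density between $c$ and $C$. Given this past, any fixed letter thus has probability bounded below, and $\bar R(a_0)>t$ has probability at most $Ce^{-ct}$. Note also that (H1) bounds $|R_w'|$ uniformly over all words.

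\subsubsection{Exchanging two loops}
Grouping letters into words of a fixed length preserves (H1) and (H3), up to constants.

\vspace{1mm}
\begin{lemma}\label{lem:loops}
After such a grouping, there are two letters $\la,\lb$ with the following property. Let $a^\alpha$ be $a$ with $a_0$ replaced by $\alpha$, and let
$$
\Delta(a)=\sum_{k\le0}\big[R(S^ka^\lb)-R(S^ka^\la)\big]\ .
$$
Given $(a_k)_{k\le0}$, the delay $\Delta$ has a density which is at most $C$ everywhere and at least $c$ on $[-c,c]$.
\end{lemma}
\vspace{1mm}

\noindent\emph{Proof.} Take $w,w'$ of large length $k$ from (H2). Take $w_0$ of length $k$ such that $v_{w_0}(I)$ lies within $O(\varrho^k)$ of $\frac12$. Put $w_1=w_0w$, $w_2=w_0w'$ and $\chi=R_{w_2}-R_{w_1}$. By \eqref{eq:words}, $D-O(\varrho^k)\le|\chi'|\le C$. Let $\la=w_2w_1$ and $\lb=w_1w_2$, and group letters by $4k$.

With $u=u(Sa)$, we have
$$
\Delta=R_\lb(u)-R_\la(u)+\Psi(v_\lb(u))-\Psi(v_\la(u))\ ,
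$$
where $\Psi$ depends on the past and $|\Psi'|$ is bounded by the uniform bound on the $|R_w'|$. The maps $v_{w_1},v_{w_2},v_\la,v_\lb$ are all $O(\varrho^k)$-close to the constant $\frac12$ in $C^1$. By \eqref{eq:words} again,
$$
\Delta=\chi(u)-\chi(\tfrac12)+O(\varrho^k)\quad\text{in }C^1(I)\ ,
$$
uniformly in the past. For large $k$, the slope of $u\mapsto\Delta$ has modulus between $D/2$ and $C$, and its range contains $[-D/4,D/4]$. The conditional density of $u$ lies between $c$ and $C$, which gives the claim. \hfill\QED

\vspace{1mm}
We keep this alphabet from now on. Exchanging $\la$ and $\lb$ at one site changes the logarithm of \eqref{eq:weight} by a bounded amount. By (H1), letters at distance at least $d$ from the site affect this amount by $O(\varrho^d)$. This yields the following fact.
\begin{itemize}
\item[(P)] Let $\mI$ be a finite set of sites at mutual distance at least $d$. Condition on all other letters, and on $a_i\in\{\la,\lb\}$ for $i\in\mI$. The law of $(a_i)_{i\in\mI}$ is then within $C|\mI|\varrho^d$, in total variation, of a product law whose marginal probabilities lie in $[c,1-c]$.
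\end{itemize}

\subsubsection{Comparing orbits}
Define $t_k(a)$ for $k\in\ZZ$ by $t_0=0$ and $t_{k+1}-t_k=R(S^ka)$. We call $[t_k,t_{k+1}]$ the $k$-th loop. Suppose that $a$ and $a'$ agree within distance $d$ of $k$. For $t$ in the $k$-th loop of $a$, (H3) and Gr\"onwall's inequality give
\begin{multline}\label{eq:shadow}
\big|X(\pi(a),t)-X\big(\pi(a'),t-t_k(a)+t_k(a')\big)\big|\\
\le Ce^{C\bar R(a_k)}\varrho^d\ .
\end{multline}
Recall that $R(a)$ depends only on $(a_k)_{k\ge0}$. Replacing $\la$ by $\lb$ at a site $i>0$ therefore changes $t_k$ by
\begin{equation}\label{eq:delay}
\begin{cases}
\Delta(S^ia)+O(\varrho^i)&\text{if }k>i\ ,\\
O(\varrho^{\,i-\max(k,0)})&\text{if }k\le i\ .
\end{cases}
\end{equation}

\subsection{The cancellation lemma}\label{ap:cancel}
\noindent In the setting of Proposition \ref{prop:hidden}, let $T=10L^{19}$ and let $J$ be an integer with $2T\le J\le L^{20}$. We consider the following functions of $x\in\mO$.
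\begin{itemize}
\item $\Phi(x)$ is a product of at most $L$ factors $g_k(x_j)$ or $\overline{g_k(x_j)}$, with $T\le j\le J-T$. Its frequency $\Omega$ is the sum of the corresponding $\omega_k$ or $-\omega_k$.
\item $\Gamma(x)$ is the density $\gamma$ with mean $(h(x_j))_{0\le j\le J}$.
\item $P^-(x)$ and $P^+(x)$ are tensor products of probability densities, indexed by times $-2e^{\sqrt L}\le j<0$ and $J<j\le2e^{\sqrt L}$ respectively. The factor of index $j$ is a function of $x_j$, with Lipschitz constant at most $Ce^{\sqrt L}$ in $L^1$.
\end{itemize}

\vspace{1mm}
\begin{lemma}\label{lem:cancel}
If $L^{15}/2\le|\Omega|\le e^L$ and $L$ is large, then
\begin{equation}\label{eq:cancel}
\Big\|\int\Phi\;\Gamma\otimes P^-\otimes P^+\,d\mu\Big\|\le e^{-cL}\ .
\end{equation}
\end{lemma}
\vspace{1mm}

\noindent\emph{Proof.} The integrand has norm at most $1$. We set
$$
\eps=L^{-14}\ ,\quad B=4L^{16}\ ,\quad K=L^2\ .
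$$

\noindent\emph{Step 1: sites with a small delay.}
A \emph{candidate} is a positive multiple $i$ of $4L^2$. Let $\Delta_i$ be the value of $\Delta(S^ia)$ after all letters at distance more than $L^2$ from $i$ are replaced by $\la$. Thus $|\Delta_i-\Delta(S^ia)|\le C\varrho^{L^2}$. The candidate is \emph{open} if $a_i\in\{\la,\lb\}$, $|\Delta_i|\le\eps$, and
\begin{equation}\label{eq:tame}
\bar R(a_{i-k})\le C_0+c_0k\ ,\quad 1\le k\le L^2\ .
\end{equation}
We choose $c_0>0$ with $e^{Cc_0}\varrho<1$, for the constant $C$ of \eqref{eq:shadow}. We then choose $C_0$ so that \eqref{eq:tame} has probability at least $\frac12$, given the letters before $i-L^2$. Given the same letters, Lemma \ref{lem:loops} shows that $i$ is open with probability at least $c\eps$.

Let $1/\eps\le|\xi|\le2e^L$. We call $i$ \emph{$\xi$-active} if $|1-e^{\ii\xi\Delta_i}|\ge c_1$. The set
$$
\{t:\ |t|\le2\eps,\ |1-e^{\ii\xi t}|<2c_1\}
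$$
has length at most $Cc_1\eps$, and $|\xi|\varrho^{L^2}\to0$. By the upper bound in Lemma \ref{lem:loops}, we can fix $c_1>0$ so that an open candidate is $\xi$-active with conditional probability at least $\frac12$.

For $1\le l\le L^5$, \emph{block} $l$ is the set of sites $(lB,(l+1)B]$. It contains $1/\eps$ candidates. Its first open candidate, if there is one, is \emph{selected}. Given the letters which determine the selections and delays in earlier blocks, the block has a $\xi$-active selected site with probability at least $\frac12(1-(1-c\eps)^{1/\eps})\ge c$. By Azuma's inequality, $K$ given consecutive blocks contain at least $c_2K$ such sites, except with probability $e^{-cK}$, for some $c_2>0$.

Let $\mE$ be the event on which:
\begin{itemize}
\item this holds for every run of $K$ blocks and every $\xi\in\ZZ\cup(\ZZ+\Omega)$ with $1/\eps\le|\xi|\le2e^L$;
\item $\bar R(a_k)\le L$ for all $|k|\le e^{2\sqrt L}$.
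\end{itemize}
A union bound gives $\nu(\mE^c)\le e^{-cL}$, and hence $\int_{\mE^c}R\,d\nu\le e^{-cL}$ by Cauchy-Schwarz. Exchanging $\la$ and $\lb$ at candidates changes neither $\mE$, nor the selected sites, nor the $\Delta_i$.

\vspace{1mm}
\noindent\emph{Step 2: conditioning.}
Write $x=X(\pi(a),t)$ with $0\le t<R(a)$, and restrict the integral to $\mE$. Let $a^\circ$ be $a$ with $\la$ at all selected sites. We replace the constraint $t<R(a)$ by $t<R(a^\circ)$, at a cost $O(\varrho^B)$, and we fix $t\in[0,L]$.

The \emph{left sites} are the selected sites of blocks $1,\dots,K$. Let $l$ be the least integer with $t_{lB}(a^\circ)\ge t+J-T$, so that $l\le CL^4$. The \emph{right sites} are the selected sites of blocks $l+1,\dots,l+K$. Let $\mI$ be the set of left and right sites. It has at most $2K$ elements.

A block lasts at most $BL$, and $(K+3)BL\le T$. The orbit coded by $a^\circ$ therefore meets, in this order: the samples $j<0$, the left sites, the samples used by $\Phi$, the right sites, and the samples $j>J$. Consecutive groups are separated by at least $B/2$ loops. By \eqref{eq:delay}, exchanges at selected sites move each $t_k$ by at most $C+2L^5\eps=O(1)$. This ordering thus holds for all choices of these letters, with separations of at least $L^2$ loops.

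The set $\mI$ does not depend on the choice between $\la$ and $\lb$ at its own sites, so we may condition on all other letters and apply (P). We encode the remaining letters by $s\in\{0,1\}^{\mI}$, with $s_i=1$ for $\lb$, and we denote by $x^s$ the resulting state. At a cost $e^{-cL^2}$, the law of $s$ is a product $\prod_ip_i(s_i)$ with $p_i(0),p_i(1)\ge c$. It is enough to bound the average of the integrand over $s$.

\vspace{1mm}
\noindent\emph{Step 3: the effect of $s$.}
Let $\bar x$ be the state for $s=0$. Let $x^{i,0}=\bar x$, and let $x^{i,1}$ be the state for which only $s_i$ equals $1$. Put
$$
\theta_i=\sum_{i'\in\mI,\,i'<i}\Delta_{i'}s_{i'}\ ,
$$
and let $\theta_{\rm left}$ and $\theta_{\rm all}$ be the same sums over the left sites and over $\mI$. Split $\{0,\dots,J\}$ into consecutive intervals $W_i$, $i\in\mI$, by cutting at the times when the orbit of $\bar x$ starts the loop midway between two successive sites of $\mI$.

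We claim that, up to an error $e^{-cL^2}$,
\begin{equation}\label{eq:approx}
X(x^s,j)=\begin{cases}
X(\bar x,j)&\text{in }P^-,\\
X(\bar x,j-\theta_{\rm left})&\text{in }\Phi,\\
X(\bar x,j-\theta_{\rm all})&\text{in }P^+,\\
X(x^{i,s_i},j-\theta_i)&\text{in }\Gamma,\text{ for }j\in W_i.
\end{cases}
\end{equation}
In each line, the two sequences agree within distance $L^2-1$ of the current loop, so \eqref{eq:shadow} gives an error at most $Ce^{CL}\varrho^{L^2}$. Applying \eqref{eq:delay} to one site at a time identifies the time shift up to $O(K\varrho^{L^2})$. This proves the claim.

The number of samples and all Lipschitz constants are at most $e^{C\sqrt L}$. We may therefore substitute \eqref{eq:approx} in the integrand at a cost $e^{-cL^2}$. The factor $P^-$ no longer depends on $s$, and we drop it. The factor $\Gamma$ becomes $\bigotimes_i\Gamma_i(s_i,\theta_i)$, where $\Gamma_i(s_i,\theta)$ is the density $\gamma$ with mean $\big(h(X(x^{i,s_i},j-\theta))\big)_{j\in W_i}$.

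\vspace{1mm}
\noindent\emph{Step 4: separating the frequencies.}
Write $\Phi(X(\bar x,-\theta))=e^{-\ii\Omega\theta}\,\Xi(\theta)$. By \eqref{eq:gevrey} and the Leibniz rule,
\begin{equation}\label{eq:amp}
|\Xi^{(q)}|\le(4L^6)^q\ ,\quad 0\le q\le2K\ .
\end{equation}
The map $\theta\mapsto P^+(X(\bar x,-\theta))$ has Lipschitz constant at most $e^{C\sqrt L}$, and $|\theta_{\rm all}|\le1$. Compose it with a $1$-Lipschitz, $2\pi$-periodic function which equals $\theta$ on $[-1,1]$, and take the Fej\'er mean of order $\lfloor e^L\rfloor$. Up to an error $CLe^{C\sqrt L-L}$, we get
$$
P^+(X(\bar x,-\theta_{\rm all}))=\sum_{|k|\le e^L}e^{-\ii k\theta_{\rm all}}P_k\ ,\quad\|P_k\|\le1\ .
$$
Fix $k$. Put $\xi_i=k+\Omega$ at left sites and $\xi_i=k$ at right sites. It suffices to show that
\begin{equation}\label{eq:sum}
\Sigma=\sum_s\Xi(\theta_{\rm left})\bigotimes_{i\in\mI}p_i(s_i)e^{-\ii\xi_i\Delta_is_i}\,\Gamma_i(s_i,\theta_i)
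\end{equation}
has norm at most $e^{-cL^2}$. One of $|k|$ and $|k+\Omega|$ is at least $L^{15}/4\ge1/\eps$. By the definition of $\mE$, at least $c_2K$ sites $i\in\mI$ are $\xi_i$-active.

\vspace{1mm}
\noindent\emph{Step 5: the gain at one site.}
We first check that
\begin{equation}\label{eq:close}
\sum_{j=0}^J|X(x^{i,1},j)-X(\bar x,j)|^2\le C\ .
\end{equation}
A loop $i'<i$ of $\bar x$ contains at most $\bar R(a_{i'})+1$ samples. By \eqref{eq:shadow} and \eqref{eq:delay}, the distance there is at most $Ce^{C\bar R(a_{i'})}\varrho^{i-i'}$. These contributions have a bounded sum, by \eqref{eq:tame} for $i-i'\le L^2$ and by $\bar R\le L$ otherwise. Loop $i$ contains $O(1)$ samples. At time $t'$ after its end, (H3) and \eqref{eq:delay} bound the distance by $Ce^{-ct'}+C\eps$. Since $J\eps^2\le1$, \eqref{eq:close} follows.

The means of $\Gamma_i(0,0)$ and $\Gamma_i(1,0)$ are thus at a bounded distance. Hence the minimum of $p_i(0)\Gamma_i(0,0)$ and $p_i(1)\Gamma_i(1,0)$ has integral at least $c$. Separating this common part gives
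\begin{align*}
\lambda_i&:=\big\|p_i(0)\Gamma_i(0,0)+p_i(1)e^{-\ii\xi_i\Delta_i}\Gamma_i(1,0)\big\|\\
&\le1-c\,\big(2-|1+e^{-\ii\xi_i\Delta_i}|\big)\ .
\end{align*}
So $\lambda_i\le1$ at all sites, and $\lambda_i\le1-c$ at active sites.

\vspace{1mm}
\noindent\emph{Step 6: multiplying the gains.}
The sum \eqref{eq:sum} is not a product, because the shifts depend on $s$. We treat the shifts as separate variables $\zeta=(\zeta_i)_{i\in\mI}$. For $E\subset\mI$, let $\nabla_E$ be the mixed finite difference with steps $\Delta_i$, $i\in E$. Every function $F$ of $\zeta$ satisfies
$$
F\big((\Delta_is_i)_i\big)=\sum_{E\subset\mI}\Big(\prod_{i\in E}s_i\Big)\nabla_EF(0)\ .
$$
We apply this to each term of \eqref{eq:sum} and then sum over $s$:
$$
\Sigma=\sum_{E\subset\mI}\nabla_E\Big[\Xi\Big(\sum_{i\ {\rm left}}\zeta_i\Big)\,H_E(\zeta)\Big]_{\zeta=0}\ .
$$
Here $H_E$ is a tensor product over $i\in\mI$. Its factor $i$, evaluated at $\theta=\sum_{i'<i}\zeta_{i'}$, is
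$$
\begin{cases}
p_i(1)e^{-\ii\xi_i\Delta_i}\Gamma_i(1,\theta)&\text{if }i\in E,\\
p_i(0)\Gamma_i(0,\theta)+p_i(1)e^{-\ii\xi_i\Delta_i}\Gamma_i(1,\theta)&\text{if }i\notin E.
\end{cases}
$$
Since $f$ and $h$ are analytic, $\theta\mapsto h(X(x,\theta))$ is holomorphic with bounded derivative on a disc which does not depend on $x\in\mO$. On the complex polydisc $|\zeta_i|\le2L^{-13}$, we have $|\theta|\le4L^{-11}$. The mean of $\Gamma_i$ then moves by at most $C\sqrt J\,L^{-11}\le C/L$. By \eqref{eq:gauss}, on this polydisc,
$$
\|H_E\|\le(1+C/L)^{|E|}\prod_{i\notin E}(\lambda_i+C/L)\ .
$$
A difference $\nabla_E$ is at most $\eps^{|E|}$ times the supremum of the mixed derivative $\prod_{i\in E}\partial_{\zeta_i}$ over real $|\zeta_i|\le\eps$. By the Leibniz rule, \eqref{eq:amp} and Cauchy's estimate, this derivative is at most $(4L^6+L^{13})^{|E|}\sup\|H_E\|$. As $\eps(4L^6+L^{13})\le2/L$, summing over $E$ yields
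$$
\|\Sigma\|\le\prod_{i\in\mI}(\lambda_i+C/L)\le e^{CL}(1-c)^{c_2L^2}\le e^{-cL^2}\ .
$$
Summing over $|k|\le e^L$ and adding the errors of Steps 1 to 4 proves \eqref{eq:cancel}. \hfill\QED

\subsection{Proof of Proposition \ref{prop:hidden}}\label{ap:hidden}
\noindent We first consider one record. Giving more information to the observer can only increase the total variation distance. We thus reveal separately
$$
U_j=h(x_j)+\sigma_1e_j'\ ,\quad V_j=\delta g^\varphi(x_j)+\sigma_1e_j''\ ,
$$
with independent standard noises. Their sums have the law \eqref{eq:record}.

Let $\gamma^*$ be the centered Gaussian density of variance $(1-\delta)\sigma_1^2$, and let $\kappa=(1+\sigma_1^{-2})\delta$. For $y\in[-1,1]$, minimizing the ratio of the two densities gives
$$
\gamma_{\delta y}\ge\sqrt{1-\delta}\;e^{-\delta/(2\sigma_1^2)}\gamma^*\ge(1-\kappa)\gamma^*\ .
$$
Hence $\gamma_{\delta y}=(1-\kappa)\gamma^*+\kappa Q(y)$, where $Q(y)$ is a probability density. The map $Q$ is entire and, by \eqref{eq:gauss}, bounded by $C$ on the complex disc $|y|\le4M$. It is thus $C$-Lipschitz on $[-1,1]$, and
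\begin{equation}\label{eq:Q}
Q(y)=\sum_{d\ge0}y^dQ_d\ ,\quad\|Q_d\|\le C(4M)^{-d}\ .
\end{equation}
We can generate the $V_j$ as follows. Each time $j$ is \emph{marked} with probability $\kappa$, independently of everything else. Then $V_j$ is drawn from $Q(g^\varphi(x_j))$ if $j$ is marked, and from $\gamma^*$ otherwise. We reveal the marks and discard the unmarked $V_j$, which carry no information.

Split the marked times into \emph{clusters} at the gaps longer than $T$, and let $q=\lceil\sqrt L\rceil$. Some cluster has more than $q$ elements with probability at most $N(T\kappa)^q\le N(C/L)^q$. Fix marks for which this does not happen.

We replace $\varphi$ by $\varphi'$ in one cluster at a time. Consider one such replacement. By invariance of $\mu$, we may shift time so that the cluster starts at $T$ and ends at $J-T$, where $J\le(q+1)T\le L^{20}$. No other cluster meets $[0,J]$. If this interval goes beyond the record, we also reveal the missing $U_j$. The difference between the two laws is
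\begin{equation}\label{eq:hybrid}
\int\big[Q^\varphi(x)-Q^{\varphi'}(x)\big]\otimes\Gamma\otimes P^-\otimes P^+\,d\mu\ ,
\end{equation}
where $Q^\varphi(x)$ is the tensor product of the $Q(g^\varphi(x_j))$ over the cluster, and $\Gamma$, $P^\pm$ are as in Lemma \ref{lem:cancel}.

Expand $Q^\varphi$ with \eqref{eq:Q} and \eqref{eq:sensors}. Each term is $e^{\ii\mathbf k\cdot\varphi}\Phi(x)$ times a fixed element of $L^1$, where $\mathbf k\in\ZZ^M$ and $\Phi$ is a monomial in the $g_k(x_j)$ and their conjugates, of frequency $\Omega=\mathbf k\cdot\omega$. The coefficients in the expansion of $(g^\varphi)^d$ have total modulus $M^d$. The norms of the fixed elements thus sum to at most $C^q$, and those of the terms of degree above $L$ sum to at most $2^{-L}C^q$.

The terms with $\mathbf k=0$ cancel in \eqref{eq:hybrid}. If $\mathbf k\neq0$ and the degree is at most $L$, the largest frequency present in $\mathbf k\cdot\omega$ dominates, so that $L^{15}/2\le|\Omega|\le L^{15M+1}$. By Lemma \ref{lem:cancel}, \eqref{eq:hybrid} has norm at most $C^qe^{-cL}$.

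There are $N$ independent records, each with at most $N$ clusters. The total variation distance is therefore at most
$$
N^2\big[(C/L)^q+C^qe^{-cL}\big]\ ,
$$
which tends to zero since $N\le e^{\sqrt L}$. \hfill\QED

\subsection{Proof of Theorem \ref{th:lower}}\label{ap:lower}
\noindent By (H4), the time-one map is ergodic with positive entropy, so its periodic points, and in particular the equilibria, form a null set. Any other point has a flow box, on which there is a smooth function $\tau$ with $L_f\tau=1$. We use ripples
\begin{equation}\label{eq:ripple}
g_k=\beta_k\,e^{\ii\omega_k\tau_k}\ ,
\end{equation}
where $0\le\beta_k\le1$ is a cutoff of Gevrey order $2$, compactly supported in a flow box with time function $\tau_k$.

The function in \eqref{eq:gevrey} is then $\beta_k(X(x,t))$ times a locally constant factor of modulus one. Suppose that $\beta_k$ is a fixed cutoff, translated and rescaled by a factor $s\le1$. The flow is analytic in time, so Fa\`a di Bruno's formula bounds the derivative of order $q$ by $(Cq^2/s)^q$. Hence \eqref{eq:gevrey} holds when $L\ge C/s$. In this case $\|g_k\|_{C^1}\le CL^{15M}$ and $\|g_k\|_{C^r}\le CL^{15Mr}$. We take
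$$
\delta=L^{-15Mr-20}\ ,
$$
so that every $h_\varphi$ belongs to $\mU$ for large $L$.

\subsubsection{The one-step error}
We use the following return time theorem \cite[Theorem A]{varandas}. Let $F$ be a continuous map of a compact metric space, with an ergodic measure of finite entropy $H>0$. For almost every $x$, there is $\eps_0>0$ such that, for all large $k$, the first return of $x$ to the set
$$
\{x':|F^ix'-F^ix|<\eps_0,\ 0\le i<k\}
$$
takes at least $e^{kH/2}$ steps. We apply it to the Lipschitz map $F=X(\cdot,-1)$ on $\mO$, with $k$ of order $(2/H)\log j$. This gives a constant $C_3$ such that $\inf_{j\ge1}j^{C_3}|x_{-j}-x|>0$ almost everywhere.

Hence there are $c_3>0$ and a set $E$ of positive measure, inside a compact part of one flow box, on which $|x_{-j}-x|\ge4c_3j^{-C_3}$ for all $j\ge1$. We may take $c_3$ small. Let $s=c_3\ell^{-C_3}$. By a covering argument, some ball of radius $s$ meets $E$ in a set $E'$ with $\mu(E')\ge cs^n$.

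Take $M=1$, with $\beta_1=1$ on this ball and $\beta_1=0$ outside the concentric ball of radius $2s$. Let $L=\lceil\log^2N+C/s\rceil$. For $x\in E'$, the window does not depend on $\varphi$, while
$$
y_0=h(x)+\delta\cos(\varphi+\omega_1\tau_1(x))\ .
$$
By Proposition \ref{prop:hidden}, for large $N$, the laws of the training set under $\varphi$ and $\varphi+\pi$ share a common part of mass at least $\frac12$. Given $x\in E'$, the two mean squared errors thus sum to at least $\delta^2\cos^2(\varphi+\omega_1\tau_1(x))$. Averaging over $\varphi$ and $x$ gives
$$
\mR_{N,\ell}(0)\ge\delta^2\mu(E')/4\ ,
$$
which implies \eqref{eq:lowa}. The exponent depends only on $C_3$, $n$ and $r$.

\subsubsection{The horizon}
Fix $\ell$ and $\eta'>0$. Choose $s>0$ such that $x_{-\ell},\dots,x_{-1}$ are more than $s$ apart with probability at least $1-\eta'/2$. Choose disjoint compact sets $K_1,\dots,K_M$ of diameter less than $s$, each inside a flow box, of total measure at least $1-\eta'/(2\ell)$. Take cutoffs with disjoint supports and $\beta_k=1$ on $K_k$. These choices do not depend on $N$. Let $L=\lceil\log^2N\rceil$.

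We may clip the forecast at $\pm(\max_\mO|h|+1)$, since this does not increase its error under any $h_\varphi$. Draw $\varphi$ uniformly. We make three changes in the average risk.
\begin{itemize}
\item We generate the training set with $\varphi=0$, which makes it independent of $(x,\varphi)$. By Proposition \ref{prop:hidden}, this costs $o(1)$.
\item We replace the target $y_p$ by $h(x_p)$. This costs $O(\delta)$.
\item We replace the window by $(h(x_j)+\delta\zeta_j)_{-\ell\le j<0}$, where the $\zeta_j$ are cosines of independent uniform angles. This is the exact law of the window given $x$ when its $\ell$ states lie in distinct sets $K_k$. The cost is therefore at most $C\eta'$, with $C$ depending only on $h$.
\end{itemize}
After these changes, let $F(x)=\EE[\hat y_p\mid x]$. A translation by $t$ moves the density of $\zeta_j$ by at most $C|t|^{1/2}$ in $L^1$. Hence $\|F\|_{C^{1/2}}\le C\delta^{-1/2}$, whatever the forecaster. By Jensen's inequality and (H4),
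\begin{align*}
\EE\,|\hat y_p-h(x_p)|^2&\ge\Var_\mu(h)-2\,|\Cov_\mu(F,h(X(\cdot,p)))|\\
&\ge\Var_\mu(h)-C\delta^{-1/2}e^{-cp}\ .
\end{align*}
Since $1/\delta$ is at most a fixed power of $\log N$, the last term is $o(1)$ uniformly in $p\ge C_2\log\log N$, for $C_2$ large. Taking $\eta'$ small gives \eqref{eq:lowb}. \hfill\QED

\subsection{Proof of Theorem \ref{th:upper}}\label{ap:upper}
\noindent Let $P$ be the law of $(y_1,\dots,y_{m+1})$. It is carried by the graph of $\psi$. For a readout $\hat\psi$, let
$$
\mathcal D(y)=|y_{m+1}-\hat\psi(y_1,\dots,y_m)|\ .
$$
Suppose that $\sigma>0$, and let $q=\lfloor\log N/(2\log\log N)\rfloor$. If $H_k$ is the monic Hermite polynomial, then given $y_j$, the variable $\sigma^kH_k(Y_j/\sigma)$ has mean $y_j^k$ and second moment at most $(1+\sigma)^{2k}k!$. Averaging products of these variables over the records gives unbiased estimates of all moments of $P$ of degree at most $q$. The sum $Z$ of their absolute errors satisfies
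$$
\EE Z\le(q+1)^{m+1}(Cq)^{q/2}N^{-1/2}\le N^{-1/4+o(1)}\ .
$$
Consider the pairs $(\hat\psi,\hat P)$, where $\hat\psi:[-1,1]^m\to[-1,1]$ is $\Lambda$-Lipschitz and $\hat P$ is a probability measure on its graph. They form a compact set. Choose measurably a pair whose moments are closest to the estimates, in the sum of absolute differences. The moments of $\hat P$ and $P$ then differ by at most $2Z$ in total.

By Jackson's theorem, $\mathcal D$ is within $C/q$ on the cube of a polynomial of degree at most $q$. This polynomial is bounded on the cube, so its coefficients are at most $C^q=N^{o(1)}$. Since $\int\mathcal D\,d\hat P=0$,
\begin{equation}\label{eq:D}
\EE\int\mathcal D\,dP\le\frac Cq+C^q\,\EE Z\le C\,\frac{\log\log N}{\log N}\ .
\end{equation}

If $\sigma=0$, let $\hat\psi$ be a $\Lambda$-Lipschitz interpolant of the $N$ examples, with values in $[-1,1]$. Split $[-1,1]^m$ into at most $Cs^{-m}$ cells of diameter $s$. A new point falls in a cell without examples with probability at most $Cs^{-m}/N$. With $s=N^{-1/(m+1)}$, the left side of \eqref{eq:D} is at most $Cs$.

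In both cases, \eqref{eq:kkl} gives, with $\hat y_j=y_j$ for $j<0$,
$$
|\hat y_j-y_j|\le\Lambda\max_{j-m\le i<j}|\hat y_i-y_i|+\mathcal D(y_{j-m},\dots,y_j)\ .
$$
By induction, $|\hat y_p-y_p|\le\Lambda^p\sum_{j=0}^p\mathcal D(y_{j-m},\dots,y_j)$. The test orbit is stationary and independent of the training set, and $|\hat y_p-y_p|\le2$. Taking expectations gives the result. \hfill\QED

\subsection{Proof of Corollaries \ref{cor:sample} and \ref{cor:generic}}\label{ap:cor}
\noindent The risk \eqref{eq:risk} does not increase with $N$. The lower bound of Corollary \ref{cor:sample} thus follows from \eqref{eq:lowb}, with $\eta=\frac14\Var_\mu(h)$ and $N=\lfloor\exp(e^{p/C_2})\rfloor$. Its two upper bounds follow from Theorem \ref{th:upper}.

For Corollary \ref{cor:generic}, let $\mathcal G_k$ be the set of sensors $\tilde h$ for which the mean squared error at horizon $p_N$ exceeds $\Var_\mu(\tilde h)-1/k$ for some $N\ge k$. The density of the training set, the window and the target all depend continuously on $\tilde h$. By Fatou's lemma, the error is lower semicontinuous, so $\mathcal G_k$ is open. Applying \eqref{eq:lowb} to small neighborhoods of polynomial sensors shows that $\mathcal G_k$ is dense. The residual set is $\bigcap_k\mathcal G_k$. \hfill\QED

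\end{document}
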